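\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{assumption}{H\!\!}
\DeclareMathOperator{\tr}{tr}
\newcommand{\KK}{\mathbb{K}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathrm{F}}

\begin{document}
\title{On Low-pass Detection under Partial Observations:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many methods in graph signal processing (GSP) presume that the data come from a low-pass graph filter. Nguyen and Wai proposed to test this with a $K$-means score when some nodes are hidden, and stated a finite-sample guarantee for the test. This paper gives a short proof of their guarantee in a corrected form. The proof consists of one deterministic inequality, which serves both hypotheses, and two Bernstein-type estimates. A correction is needed because the printed statement is false. We keep its assumptions and its conclusion, change three terms in its conditions, and give a counterexample for each of the three printed terms.
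\end{abstract}

\section{Introduction}
Low-pass graph filters are a standard model for network data \cite{guide}. They underlie methods for community inference \cite{wai} and graph learning \cite{nw25} that remain usable when some nodes are never observed. It is therefore useful to test the model on the data. For fully observed modular graphs, Zhang, He and Wai \cite{zhang} did so by thresholding the $K$-means score of the principal eigenvectors of the sample covariance. Nguyen and Wai \cite{nw} carried this detector over to partial observations and bounded its sample complexity in \cite[Theorem 1]{nw}.

The argument in \cite{nw} is the only one we know for partial observations. It follows a separate chain of comparisons for each hypothesis and uses four lemmas. These import a subspace perturbation bound from \cite{wai}, two eigenvector estimates from \cite{zhang} in the spirit of \cite{rohe}, and a covariance bound from \cite{bunea}. We ask: \emph{how little is needed to prove that the detector works?} Our contributions are:
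\begin{itemize}
\item We give a short proof that uses no result of \cite{nw,zhang,wai}. The main observation is that the noiseless observed covariance is a principal submatrix of the squared filter. Eigenvalue interlacing then controls the effect of hidden nodes in one line, equation \eqref{eq:key}, which replaces the perturbation bound of \cite{wai}. No aligning rotations or flatness condition are needed.
\item We show that \cite[Theorem 1]{nw} is false as printed, even after its misprints are fixed. \emph{What we prove is thus a corrected statement}, in which three terms differ. It contains the printed statement in the range given in Section~\ref{sec:analysis}, and restoring any one of the printed terms makes it false.
\end{itemize}
Section~\ref{sec:problem} sets up the model, Section~\ref{sec:method} states the guarantee, and Section~\ref{sec:counter} describes the counterexamples. The whole proof of the guarantee is in Appendix A. Appendix B is needed only for the counterexamples.

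\textbf{Notations.} The spectral and Euclidean norms are $\|\cdot\|_2$, the Frobenius norm is $\|\cdot\|_\F$, and $\preceq$ is the semidefinite order. For a matrix of eigenvectors $V$, we write $V_K$ for its first $K$ columns.

\section{Problem Statement}\label{sec:problem}
We use the model of \cite{nw}. An undirected graph $G$ on $N$ nodes has adjacency matrix $A$, degree matrix $D$ and normalized Laplacian $L=I-D^{-1/2}AD^{-1/2}$. Let $V=[v_1,\dots,v_N]$ hold orthonormal eigenvectors of $L$ for the graph frequencies $\lambda_1\le\dots\le\lambda_N$. Given $K\ge 2$, we call $v_{K+1},\dots,v_N$ the \emph{bulk} eigenvectors. A graph filter is a polynomial in $L$,
\[
H=h(L)=U\,\mathrm{diag}(h_1,\dots,h_N)\,U^\top,\qquad |h_1|\ge\dots\ge|h_N|,
\]
where $U$ is $V$ with its columns reordered.

\begin{Def}
The filter is $K$-low-pass if $\max_{i>K}|h(\lambda_i)|<\min_{i\le K}|h(\lambda_i)|$.
\end{Def}

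Let $K<n\le N$, and let $E_o=[I_n,\,0]$ select the observed nodes. Given $G$, we see $M\ge2$ independent copies $y_{o,m}$ of
\[
y_o=E_o(Hx+w),
\]
where $x$ and $w$ are independent and centered, with covariances $I$ and $\sigma^2I$. The noiseless, true and sample covariances are
\[
\overline C_o=E_oH^2E_o^\top,\qquad C_o=\overline C_o+\sigma^2I,\qquad \widehat C_o=\frac1M\sum_{m=1}^M y_{o,m}y_{o,m}^\top .
\]
The analysis in \cite{nw} tacitly takes the signals to be sub-Gaussian, through its use of \cite[Theorem 2.1]{bunea}. We need only the following consequence: for a constant $\kappa$,
\begin{equation}\label{eq:tail}
\E\left[\exp\left(\frac{\|y_o\|_2^2}{\kappa\tr C_o}\right)\,\middle|\,G\right]\le2 .
\end{equation}
By convexity, \eqref{eq:tail} holds if each coordinate satisfies $\E\exp(y_i^2/(\kappa\,\E y_i^2))\le2$. For Gaussian signals one may take $\kappa=3$.

\begin{prob}
From $K$ and the samples alone, decide whether $H$ is $K$-low-pass (hypothesis $\T_0$) or not (hypothesis $\T_1$).
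\end{prob}

\section{Low-pass Detection with Partial Observations}\label{sec:method}
For a partition of the row indices into at most $K$ parts, let $P$ be the orthogonal projector onto the vectors that are constant on each part. The $K$-means score of a matrix or vector $Y$ is
\[
\KK(Y)=\min_P\|(I-P)Y\|_\F^2 .
\]
This is the squared distance from $Y$ to the matrices with at most $K$ distinct rows. In particular, deleting rows or columns cannot increase it.

\medskip
\noindent\textbf{Detector} \cite{zhang,nw}. Compute the top $K$ orthonormal eigenvectors $\widehat Q_K$ of $\widehat C_o$. Output $\widehat\T=\T_0$ if $\KK(\widehat Q_K)^{1/2}<\delta$, and $\widehat\T=\T_1$ otherwise.

\subsection{Performance Analysis}\label{sec:analysis}
Let $\beta_1\ge\dots\ge\beta_n$ be the eigenvalues of $\overline C_o$. The four assumptions are those of \cite{nw}.

\begin{assumption}\label{h:gap}
With probability at least $1-\delta_{\rm gap}$, we have $\beta_K-\beta_{K+1}-\|\widehat C_o-\overline C_o\|_2\ge\rho_{\rm gap}>0$.
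\end{assumption}
\begin{assumption}\label{h:sharp}
The filter satisfies $|h_{K+1}|/|h_K|\le\eta<1$ and $h_1^2/h_K^2\le\gamma$.
\end{assumption}
\begin{assumption}\label{h:sbm}
The graph is drawn from $\mathrm{SBM}(N,K,r,p)$, where $p\ge r>0$ and $p/K+r\ge(32\log N+1)/N$.
\end{assumption}
\noindent In this model the nodes form $K$ equal blocks. The entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with mean $p+r$ within a block and $r$ across blocks.
\begin{assumption}\label{h:bulk}
For a constant $c_{\rm SBM}>0$, we have $\min_{l>K}\KK(v_l)\ge c_{\rm SBM}$ with probability at least $1-\delta_{\rm SBM}$.
\end{assumption}

Put $U_{o,K}=E_oU_K$ and
\[
s=\sqrt{\frac Nn},\qquad a=\sqrt{\frac{1225K^3\log N}{p(N-K)}},\qquad sU_{o,K}=Q_KR_K,
\]
the last being a QR factorization in which $R_K$ has nonnegative diagonal. We measure the score lost by hiding nodes with
\[
\omega=\min_Y\ \{\KK(Y)-\KK(E_oY)\},
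\]
where $Y$ runs over the column submatrices of $U_K$ that contain a bulk eigenvector. Under $\T_0$ there are none, and we set $\omega=0$. Let $\T_{\rm gnd}$ be the true hypothesis.

\begin{Theorem}\label{th:main}
Assume \eqref{eq:tail} and H\ref{h:gap}--H\ref{h:bulk}, and let $c_1=\kappa$. Suppose that
\begin{align}
\tilde\delta_{\min}&:=\min\big\{\delta-sa,\ s\sqrt{c_{\rm SBM}-\omega}-\delta\big\}>0,\label{eq:c1}\\
\tilde\sigma&:=\frac{\rho_{\rm gap}\big(\tilde\delta_{\min}-\sqrt K(\|I-R_K\|_2+s\eta)\big)}{2\sqrt K}-\sigma^2>0,\label{eq:c2}\\
\sqrt{\frac M{\log M}}&\ge\frac{\sqrt2\,c_1\tr C_o}{\tilde\sigma}.\label{eq:c3}
\end{align}
Then
\[
\mathbb P(\widehat\T=\T_{\rm gnd})\ge1-4/N-2/M-\delta_{\rm gap}-\delta_{\rm SBM}.
\]
\end{Theorem}

As in \cite{nw}, H\ref{h:sharp} and \eqref{eq:c1}--\eqref{eq:c3} involve the random graph. The precise meaning of the theorem is that the event ``these conditions hold and the detector errs'' has probability at most $4/N+2/M+\delta_{\rm gap}+\delta_{\rm SBM}$.

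To compare with \cite[Theorem 1]{nw}, we first fix three misprints there. The gap in its H1 is indexed so that it is never positive, which would make the theorem empty; we use the $K$th gap from the top. Its statement and its appendix scale the QR factorization differently; we follow the appendix. Its algorithm compares $\KK$ with $\delta$, whereas its conditions and its bounds (11)--(12) treat $\delta$ as a threshold for $\sqrt{\KK}$; we follow the conditions. To threshold $\KK$ itself, write $\sqrt\delta$ for $\delta$ in \eqref{eq:c1}.

With these readings, the printed theorem has $5/M$ in place of $2/M$, an unspecified constant $c_1$, and three different terms:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|l}
 & Printed in \cite{nw} & Theorem~\ref{th:main} & The printed term may be kept if\\ \hline
(a) & $\tr\overline C_o$ & $\tr C_o$ & $n\sigma^2=O(\tr\overline C_o)$, by enlarging $c_1$\\
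(b) & $6\gamma\eta$ & $s\eta$ & $n\ge N/(36\gamma^2)$\\
(c) & $2a^2=\frac{2450K^3\log N}{p(N-K)}$ & $\omega$ & $\omega\le2a^2$, as happens under $\T_0$ and when $n=N$
\end{tabular}
\end{center}
When the conditions in the last column hold, Theorem~\ref{th:main} implies the printed theorem. Like $R_K$, the loss $\omega$ depends on which nodes are observed. It may always be replaced by the explicit bound
\begin{equation}\label{eq:omega}
\omega\le4\,\big(N/n-1+\|I-R_K\|_2\big),
\end{equation}
proved at the end of Appendix A, which is useful when a small fraction of the nodes is hidden.

\section{Counterexamples}\label{sec:counter}
Each row of the table corresponds to a step in \cite{nw}. For (a), the covariance bound of \cite{bunea} involves the trace of the true covariance, noise included. For (b), the bias term in \cite[Lemma 2]{nw} ignores that hiding nodes can weaken the pass band much more than the stop band. For (c), \cite[Lemma 1]{nw} is proved for $v_1,\dots,v_K$ but applied to bulk eigenvectors. These steps cannot be repaired by a different argument.

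\begin{Prop}\label{prop}
Let $K=2$ and $p=r=1/3$, let the signals be Gaussian, and let $N\to\infty$. Then H\ref{h:bulk} holds with an absolute constant $c_{\rm SBM}$ and $\delta_{\rm SBM}\to0$. In each case below, and for any constant $c_1$, the parameters can be chosen with $M\to\infty$ and $\delta_{\rm gap}\to0$ so that, with probability tending to one, the printed conditions hold and the detector errs:
\begin{itemize}
\item[(a)] a fixed cubic low-pass filter, with $n=N$;
\item[(b)] a low-pass filter, with $\sigma=0$ and $n/N$ tending to a positive constant;
\item[(c)] a filter that is not low-pass, with $\sigma=0$ and $n=3$.
\end{itemize}
For (b) and (c) we assume that the graph frequencies are distinct with probability tending to one.
\end{Prop}

Distinct frequencies are part of the standing assumptions of \cite{nw}, where the $|h(\lambda_i)|$ are taken to be distinct for simplicity. When the frequencies are distinct, an arbitrarily small change of our filters meets that convention too. Each example also refutes Theorem~\ref{th:main} with only the corresponding printed term restored. All three work whether the detector thresholds $\KK$ or $\sqrt{\KK}$.

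\medskip
\noindent\textbf{Conclusions.} The guarantee for the $K$-means score detector follows from interlacing and standard concentration, once three of its terms are corrected. It remains to find a sharp bound on $\omega$ when a large fraction of the nodes is hidden at random.

\section*{Appendix A: Proof of Theorem~\ref{th:main}}
\noindent\textbf{Additional Notations.} Put $\epsilon=\|I-R_K\|_2$, and let $\overline Q_K$ hold the top $K$ orthonormal eigenvectors of $\overline C_o$.

\medskip
Outside an event of probability at most $4/N+2/M+\delta_{\rm gap}+\delta_{\rm SBM}$, the inequalities in H\ref{h:gap}, H\ref{h:bulk} and Lemmas~\ref{lem:sbm} and \ref{lem:cov} below all hold. Lemma~\ref{lem:cov} and \eqref{eq:c3} give $\|\widehat C_o-C_o\|_\F<2\sqrt2\,\tilde\sigma\le2\sqrt K\tilde\sigma$. By Lemma~\ref{lem:main} and \eqref{eq:c2},
\[
\big|\KK(\widehat Q_K)^{1/2}-s\,\KK(U_{o,K})^{1/2}\big|<\tilde\delta_{\min}.
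\]
Under $\T_0$, the columns of $U_K$ are $v_1,\dots,v_K$, so $\KK(U_{o,K})\le\KK(V_K)\le a^2$. Then \eqref{eq:c1} gives $\KK(\widehat Q_K)^{1/2}<\delta$.

Under $\T_1$, some column of $U_K$ is a bulk eigenvector, since $\eta<1$. For the submatrix $Y$ attaining $\omega$,
\[
\KK(U_{o,K})\ge\KK(E_oY)=\KK(Y)-\omega\ge c_{\rm SBM}-\omega .
\]
Then \eqref{eq:c1} gives $\KK(\widehat Q_K)^{1/2}>\delta$. In both cases the detector is correct. \hfill$\square$

\subsection*{Technical Lemmas}
\begin{Lemma}\label{lem:main}
If H\ref{h:sharp} and the inequality in H\ref{h:gap} hold, then
\[
\big|\KK(\widehat Q_K)^{1/2}-s\,\KK(U_{o,K})^{1/2}\big|\le\sqrt K(\epsilon+s\eta)+\|\widehat C_o-C_o\|_\F/\rho_{\rm gap}.
\]
\end{Lemma}
\begin{proof}
Put $X=sU_{o,K}=Q_KR_K$. Fix a partition, and write $f(Y)=\|(I-P)Y\|_\F$. It suffices to prove the bound for $|f(\widehat Q_K)-f(X)|$, since we may then minimize over $P$. If $Q$ has orthonormal columns, splitting $Y$ along the range of $Q$ gives
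\begin{equation}\label{eq:split}
f(Y)\le f(Q)\|Y\|_2+\|(I-QQ^\top)Y\|_\F .
\end{equation}

\emph{Hidden nodes.} Let $\Pi=I-\overline Q_K\overline Q_K^\top$. As $\overline C_o$ is a principal submatrix of $H^2$, Cauchy interlacing gives $\beta_{K+1}\le h_{K+1}^2$. Since also $h_K^2U_KU_K^\top\preceq H^2$,
\begin{equation}\label{eq:key}
h_K^2\,\Pi U_{o,K}U_{o,K}^\top\Pi\ \preceq\ \Pi\,\overline C_o\Pi\ \preceq\ h_{K+1}^2I .
\end{equation}
Thus $\|\Pi X\|_\F\le\sqrt Ks\eta$. We have $\|X\|_2\le1+\epsilon$, and $\|YR_K\|_\F\ge(1-\epsilon)\|Y\|_\F$ for every $Y$. Also $\|(I-Q_KQ_K^\top)\overline Q_K\|_\F=\|\Pi Q_K\|_\F$, as both squares equal $K-\|Q_K^\top\overline Q_K\|_\F^2$. So \eqref{eq:split} gives
\[
f(X)\le(1+\epsilon)f(\overline Q_K)+\|\Pi X\|_\F,\qquad f(\overline Q_K)\le f(Q_K)+\|\Pi Q_K\|_\F .
\]
Multiplying the second inequality by $1-\epsilon$ yields $(1-\epsilon)f(\overline Q_K)\le f(X)+\|\Pi X\|_\F$, which is trivial if $\epsilon>1$. Since $f(\overline Q_K)\le\sqrt K$, we obtain
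\[
|f(\overline Q_K)-f(X)|\le\sqrt K(\epsilon+s\eta).
\]

\emph{Sampling.} This step is the argument of Davis and Kahan \cite{dk}. Let $(\beta_i,\bar q_i)$ and $(\hat\beta_j,\hat q_j)$ be the eigenpairs of $\overline C_o$ and $\widehat C_o$, in decreasing order. Then
\[
(\beta_i+\sigma^2-\hat\beta_j)\,\hat q_j^\top\bar q_i=\hat q_j^\top(C_o-\widehat C_o)\bar q_i .
\]
For $i\le K<j$, the first factor is at least $\rho_{\rm gap}$ by H\ref{h:gap} and Weyl's inequality. Applying \eqref{eq:split} in both directions,
\[
|f(\widehat Q_K)-f(\overline Q_K)|\le\Big(\sum_{i\le K<j}(\hat q_j^\top\bar q_i)^2\Big)^{1/2}\le\frac{\|\widehat C_o-C_o\|_\F}{\rho_{\rm gap}}.\qedhere
\]
\end{proof}

The next lemma takes the place of the two estimates that \cite{nw} imports from \cite{zhang}. The derivation of \eqref{eq:conc} follows \cite{oliveira,cr}. We use the matrix Bernstein inequality \cite[Theorem 1.4]{tropp}: independent centered symmetric $N\times N$ matrices with $\|X_k\|_2\le1$ and $\sum_k\E X_k^2\preceq dI$ satisfy
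\[
\mathbb P\Big(\Big\|\sum_kX_k\Big\|_2\ge u\Big)\le2N\exp\Big(-\frac{u^2}{2d+2u/3}\Big).
\]

\begin{Lemma}\label{lem:sbm}
Under H\ref{h:sbm}, $\KK(V_K)\le576K^3\log N/(pN)\le a^2$ with probability at least $1-4/N$.
\end{Lemma}
\begin{proof}
Let $P$ be the projector of the partition into blocks, and let $d=N(p/K+r)$ be the expected degree. Put $\mu=pN/(Kd)$ and $t=\sqrt{6\log N/d}<1/2$. Then $\E A/d=\mu P+(r/d)\mathbf 1\mathbf 1^\top$.

Both $A-\E A$ and $D-dI$ are sums over the pairs $i\le j$ that meet the conditions of Bernstein's inequality. So both have norm at most $td$, except with probability at most $4Ne^{-t^2d/3}=4/N$. Let $S=I-L$ and $F=(D/d)^{1/2}$. Then $A/d=FSF$, $\|S\|_2\le1$ and $\|F-I\|_2\le t$, whence
\begin{equation}\label{eq:conc}
\|S-\E A/d\|_2\le\|S-FSF\|_2+t\le4t .
\end{equation}
For $i\le K$ we have $Sv_i=\theta_iv_i$ with $\theta_i\ge\mu-4t$, by Weyl's inequality. Since $(I-P)\E A=0$,
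\[
(\mu-4t)\|(I-P)v_i\|_2\le\|(I-P)(S-\E A/d)v_i\|_2\le4t .
\]
As $\|(I-P)v_i\|_2\le1$, this gives $\|(I-P)v_i\|_2\le8t/\mu$. Summing the squares and using $d\le3pN/2$ finishes the proof.
\end{proof}

The last lemma is the analogue of \cite[Theorem 2.1]{bunea} for the uncentered sample covariance. We use \cite[Theorem 3.1]{pinelis}: for independent centered vectors $\xi_m$ in a Euclidean space and $\lambda,u>0$,
\[
\mathbb P\Big(\Big\|\sum_m\xi_m\Big\|\ge u\Big)\le2\exp\Big(-\lambda u+\sum_m\E\big[e^{\lambda\|\xi_m\|}-1-\lambda\|\xi_m\|\big]\Big).
\]

\begin{Lemma}\label{lem:cov}
Under \eqref{eq:tail}, $\|\widehat C_o-C_o\|_\F<4\kappa\tr(C_o)\sqrt{\log M/M}$ with probability at least $1-2/M$.
\end{Lemma}
\begin{proof}
Condition on $G$, and put $\xi_m=(y_{o,m}y_{o,m}^\top-C_o)/(\kappa\tr C_o)$. By \eqref{eq:tail} and Jensen's inequality, $\E e^{\|\xi_m\|_\F}\le2e^{1/\kappa}\le4$. For $\lambda\le1$ and $z\ge0$ we have $e^{\lambda z}-1-\lambda z\le\lambda^2(e^z-1)$, so each expectation above is at most $3\lambda^2$. Take $\lambda=\sqrt{\log M/M}$ and $u=4\lambda M$.
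\end{proof}

\noindent\emph{Proof of the supplementary bound \eqref{eq:omega}.} Let $v$ be a bulk column of $U_K$, and put $b=\|E_ov\|_2\le1$. From $sb\ge1-\epsilon$ we get $s^2b^2\ge1-2\epsilon$, so $1-b^2\le s^2-1+2\epsilon$. An optimal clustering of $E_ov$ has a centroid $z$ with $nz^2\le1$. Assigning every hidden node to $z$ costs at most $2(1-b^2)+2(N-n)z^2\le4(s^2-1+\epsilon)$. \hfill$\square$

\section*{Appendix B: Proof of Proposition~\ref{prop}}
\noindent\textbf{Additional Notations.} We keep the notation of Lemma~\ref{lem:sbm}, so $d=N/2$, $\mu=1/3$ and $t=O(\sqrt{\log N/N})$. All estimates hold with probability tending to one, and matrix error terms are in spectral norm. Lemma~\ref{lem:bulk} below supplies $c_{\rm SBM}$. In cases (a) and (b) we take $\delta=\min\{1/30,\sqrt{c_{\rm SBM}}/2\}$, so that $\tilde\delta_{\min}\to\delta$.

\medskip
We begin with two facts. First, every partition projector $P'$ on $\mathbb R^n$ has trace at most $K$ and fixes $q=\mathbf 1/\sqrt n$. So for $Q$ with $K$ orthonormal columns,
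\begin{equation}\label{eq:lower}
\KK(Q)\ge\min_{P'}\tr\big(P'(I-QQ^\top)\big)\ge1-\|Q^\top q\|_2^2 .
\end{equation}

Second, on and above the diagonal, the entries of $W=A-\E A$ are independent, bounded and centered, with variance $2/9$. Hence the spectrum of $W/\sqrt N$ follows the semicircle law with edge $2\sqrt{2/9}\in(0.9,0.95)$, and its norm tends to this edge \cite{fk,bs}. The same holds for $E_oWE_o^\top/\sqrt n$ if $n\to\infty$. Put
\[
\Pi_b=I-V_KV_K^\top,\qquad B=d\,\Pi_bS\Pi_b,\qquad W'=(I-P)W(I-P).
\]
The proof of Lemma~\ref{lem:sbm} gives $\Pi_bF^{-1}=I-P+O(t)$. Since $B=\Pi_bF^{-1}(\E A+W)F^{-1}\Pi_b$ and $(I-P)\E A=0$,
\begin{equation}\label{eq:bulk}
B=W'+O(t^2N+t\sqrt N)=W'+O(\log N),\qquad\|B\|_2\le0.96\sqrt N .
\end{equation}

\emph{Case (a).} This is an instance of the inconsistency of principal components in high dimension \cite{jl}. Take
\[
n=N,\qquad M=\lfloor\sqrt N\rfloor,\qquad\sigma^2=M/(25N),\qquad H=S^2(13I-12S).
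\]
By \eqref{eq:conc}, the eigenvalues of $S$ are within $4t$ of $1,1/3,0,\dots,0$. So $\|H-V_KV_K^\top\|_\F\to0$. The filter is therefore low-pass, with $\eta\to0$, $\gamma\to1$, $\tr\overline C_o\to2$ and $R_K=I$.

The data matrix divided by $\sqrt M$ is $Y=V_KZ+\Xi+o(1)$, where $Z\in\mathbb R^{2\times M}$ and $\Xi\in\mathbb R^{N\times M}$ have independent Gaussian entries of variances $1/M$ and $1/(25N)$. Since $1\ll M\ll N$,
\[
ZZ^\top=I+o(1),\qquad\Xi^\top\Xi=I/25+o(1),\qquad\Xi^\top[V_K,q]=o(1).
\]
As $\widehat C_o=YY^\top$, we get $\|\widehat C_o-\overline C_o\|_2\le2/5+1/25+o(1)$. Thus H\ref{h:gap} holds with $\rho_{\rm gap}=1/2$. Moreover $\tilde\sigma\to\delta/(4\sqrt2)$, so the printed condition on $M$ holds.

On the other hand, $Y^\top Y=Z^\top Z+I/25+o(1)$ gives $\hat\beta_2\to26/25$, while $\hat\beta_2\|\widehat Q_K^\top q\|_2^2\le q^\top\widehat C_oq\le1+o(1)$. By \eqref{eq:lower}, $\KK(\widehat Q_K)\ge1/26-o(1)>\delta$, and the detector outputs $\T_1$.

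\emph{A reduction for (b) and (c).} With distinct frequencies, polynomial interpolation lets us choose the weights $h(\lambda_l)^2\ge0$ freely. The discriminant of the characteristic polynomial of $\overline C_o$ is a polynomial in these weights. It is nonzero: put weights $1,z,\dots,z^{n-1}$, with $z>0$ small, on $n$ independent columns of $E_oV$, and zero on the others. So an arbitrarily small change of the weights ensures $\beta_2>\beta_3$. For each $N$ there are finitely many graphs, and we let $\rho_{\rm gap}$ be half the least of their gaps. As $\sigma=0$, a large enough $M$ then ensures H\ref{h:gap} and $\KK(\widehat Q_K)=\KK(\overline Q_K)+o(1)$, and also the condition on $M$ whenever $\tilde\sigma>0$.

\emph{Case (b).} Let $\eta=\delta/20$. Choose $n$ with $s\to40/\eta^2$, and observe $n/2$ nodes of each block. Take the filter with
\[
H^2=V_KV_K^\top+\tfrac12\eta^2\big(\Pi_b+B/\sqrt N\big),
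\]
perturbed as above. By \eqref{eq:bulk} it is low-pass and satisfies H\ref{h:sharp} with $\gamma=1.1$. The map $sE_o$ is an isometry on the range of $P$, and $V_K=PV_K+o(1)$, so $R_K\to I$. As $6\sqrt2\gamma\eta<\delta/2$, the printed $\tilde\sigma$ is positive.

The matrix $J=s(2\overline C_o/\eta^2-I)$ has the same ordered eigenvectors as $\overline C_o$. By \eqref{eq:bulk},
\[
\|J-E_oW'E_o^\top/\sqrt n\|_2\le2/(s\eta^2)+o(1)\le0.1 .
\]
Since $W-W'=PW+(I-P)WP$ and $\|E_oP\|_2=1/s$, the matrix $E_o(W-W')E_o^\top$ has rank at most $4$ and norm at most $2\sqrt n$. The matrix $E_oWE_o^\top$ has norm at most $\sqrt n$ and at least six eigenvalues above $0.9\sqrt n$. Hence $J\succeq-3.1I$, and the top two eigenvalues of $J$ are at least $0.8$. Finally $q^\top E_oW'E_o^\top q$ is centered with bounded variance, so $q^\top Jq\le0.2$. With $z=1-\|\overline Q_K^\top q\|_2^2$, this gives $0.2\ge0.8(1-z)-3.1z$, so $z>0.15$. By \eqref{eq:lower} the detector outputs $\T_1$.

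\emph{Case (c).} Take $n=3$ and $\delta=s\sqrt{c_{\rm SBM}}/2$. Let $U_K$ consist of the two bulk eigenvectors with the smallest $\|E_ov_l\|_2$, and choose responses with $\gamma\le2$ and $\eta\le1/s$. Since $\sum_l\|E_ov_l\|_2^2=3$, we have $\|R_K\|_2^2\le2N/(N-2)$, so $\|I-R_K\|_2\le3$. The printed $\tilde\delta_{\min}$ tends to infinity, and so $\tilde\sigma>0$. But $\KK(\widehat Q_K)\le2<\delta$ for large $N$, and the detector outputs $\T_0$. \hfill$\square$

\medskip
It remains to verify H\ref{h:bulk} for this model. We combine a small-ball estimate with a union bound over structured vectors, a familiar method in random matrix theory \cite{rv}.

\begin{Lemma}\label{lem:bulk}
For $K=2$ and $p=r=1/3$, there is an absolute constant $\zeta>0$ such that $\min_{l>2}\KK(v_l)\ge\zeta^2$ with probability tending to one.
\end{Lemma}
\begin{proof}
Suppose that a bulk eigenvector $v$ is within $\zeta<1/3$ of a two-valued vector. As $Pv=o(1)$, centering and normalizing that vector shows that, up to sign, $v$ is within $3\zeta$ of the unit vector $x_T$ proportional to $\mathbf 1_T-(k/N)\mathbf 1$, for some set $T$ of size $1\le k\le N/2$. We have $Bv=\theta v$ with $|\theta|\le\sqrt N$. So \eqref{eq:bulk} gives
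\[
\|Wx_T-PWx_T-\theta x_T\|_2\le7\zeta\sqrt N .
\]
For each $T$, fix $m=\lceil N/5\rceil$ disjoint pairs $(i,i')$ of nodes outside $T$, each pair inside one block. The vector $PWx_T+\theta x_T$ is constant on each pair. Hence the squares of the differences $\Delta=(Wx_T)_i-(Wx_T)_{i'}$ sum to at most $98\zeta^2N$, and at least $0.9m$ of them satisfy $|\Delta|\le70\zeta$. We show that, with probability tending to one, this happens for no $T$.

Fix $T$ and condition on the edges with both ends outside $T$. The $m$ differences are then independent. On $T$, the vector $x_T$ is a constant of size at least $(2k)^{-1/2}$. So $|\Delta|\le70\zeta$ confines $\sum_{j\in T}(A_{ij}-A_{i'j})$ to a fixed interval of length $200\zeta\sqrt k$. This sum has $k$ independent terms, equal to $-1,0,1$ with probabilities $2/9,5/9,2/9$. Each of its atoms has mass at most $5/9$, and also $O(k^{-1/2})$.

Choose $k_0$ large and then $\zeta$ small, so that $\mathbb P(|\Delta|\le70\zeta)$ is at most $2^{-10}$ for $k\ge k_0$ and at most $5/9$ for $k<k_0$. The sets with $k\ge k_0$ contribute at most $2^N2^m2^{-9m}\to0$. By Hoeffding's inequality, the others contribute at most $N^{k_0}e^{-\Omega(m)}\to0$.
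\end{proof}

\end{document}
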